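# A First-Order Proof of the Link between Score Matching and Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching is linked to maximum likelihood by a theorem of Lyu: when two densities are smoothed by the same Gaussian noise, their Kullback-Leibler divergence decreases at a rate equal to half of their Fisher divergence. In this paper, we give a simpler proof of this theorem. The change $Z$ that a small amount of noise causes in the log likelihood ratio satisfies $\mathbb{E}e^Z=1$, and the theorem is the second-order Taylor expansion of this equation. The proof involves only first derivatives of the densities, and uses neither the heat equation nor integration by parts. It justifies every limit, including the one at zero noise.

## 1 Introduction

Maximum likelihood and *score matching* [Hyv05] are two standard ways of fitting a density model to data. The former minimizes the Kullback-Leibler (KL) divergence. The latter minimizes the Fisher divergence, which does not involve the partition function. The main theorem of [Lyu09] states that the second objective is, up to a factor $-\frac12$, the derivative of the first under Gaussian smoothing. An equivalent relation was found in the study of mismatched estimation [Ver10], and a version for non-Gaussian perturbations appears in [Guo09].

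The usual proofs [Lyu09, HNY12, Wib26] take a detour. The statement contains only first derivatives of the densities, yet the proofs bring in second derivatives through the heat equation and then remove them by integration by parts. Each of these steps needs its own analytic justification, which is often omitted (see the discussion in [KO25]).

Our goal is to avoid the detour. We introduce a random variable $Z$ whose mean is the change in the KL divergence, and whose second moment is, to leading order, the Fisher divergence times the added variance. Because densities integrate to one, $\mathbb{E}e^Z=1$. Hence $\mathbb{E}Z\approx-\frac12\mathbb{E}Z^2$, which is the theorem. One elementary moment bound controls the error.

Section 2 fixes notation and recalls the shortest earlier argument known to us. Section 3 states and proves the theorem, and relates the proof to earlier work. Section 4 concludes.

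## 2 Background

For positive differentiable densities $p$ and $q$ on $\mathbb{R}^d$, the KL and Fisher divergences are

$$D_{KL}(p\|q)=\int p\log\frac pq,\qquad D_F(p\|q)=\int p\left|\nabla\log\frac pq\right|^2 .$$

Let $W$ be a standard Gaussian vector, with density $\gamma$. If $X$ has density $f$ and is independent of $W$, then $X+\sqrt t\,W$ has density

$$f_t(y)=\mathbb{E}f(y-\sqrt t\,W).$$

We have $f_0=f$ and $(f_s)_t=f_{s+t}$. The posterior average of a function $F$ of the noise, given the observation $X+\sigma W=y$, is

$$\langle F(W)\rangle_{f,\sigma,y}=\frac{\mathbb{E}\left[F(W)f(y-\sigma W)\right]}{f_{\sigma^2}(y)}. \tag{1}$$

We write $\Pi(y)$ for a bound of the form $C(1+|y|)^k$, and similarly for several vector arguments. The constants may change between occurrences. They never depend on the noise levels $\sigma,s,u,\varepsilon$, which stay in a fixed bounded range.

We call a density $f$ *regular* if it is bounded, positive and continuously differentiable, and $|\nabla\log f|\le\Pi$. Integrating along a ray shows that $|\log f|\le\Pi$ for such a density.

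### 2.1 The heat equation argument

The shortest earlier proof that we know is a streamlined form of the one in [Lyu09]; compare [HNY12] and [Wib26, Lemma 1]. With $r=p_t/q_t$, it reads

$$2\frac{d}{dt}D_{KL}(p_t\|q_t)=\int\left(\triangle p_t\log r-r\triangle q_t\right)=-\int\left(\nabla p_t\cdot\nabla\log r-\nabla r\cdot\nabla q_t\right)=-D_F(p_t\|q_t). \tag{2}$$

To turn this calculation into a proof, one verifies the heat equation, bounds the densities and their derivatives up to second order, differentiates the divergence under the integral sign, and shows that the boundary terms of both integrals vanish. The case $t=0$ further requires that these bounds persist down to zero, or that both divergences be continuous there. We will not use Eq.(2).

## 3 Score Matching and Maximum Likelihood

**Theorem 1.** *Let $p$ and $q$ be densities on $\mathbb{R}^d$, and assume that $p$ has finite moments of all orders. Then for every $t>0$,*

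$$\frac{d}{dt}D_{KL}(p_t\|q_t)=-\frac12D_F(p_t\|q_t). \tag{3}$$

*If $p$ and $q$ are regular, then Eq.(3) also holds at $t=0$, as a right derivative.*

This contains Theorem 1 of [Lyu09], as explained in the first remark after the proof. We use two lemmas, which say that polynomial bounds survive smoothing. Their proofs take a few lines each and are in the Appendix.

**Lemma 1.** *Let $f$ be a density with $f\le C$ and $\log f\ge-\Pi$. Then $f_{\sigma^2}$ satisfies bounds of the same form, and $\langle|W|^k\rangle_{f,\sigma,y}\le\Pi(y)$ for each $k\ge0$. The constants depend on $f$ only through the two assumed bounds.*

**Lemma 2.** *(a) For any density $f$ and any $t>0$, $f_t$ is regular. (b) If $f$ is regular, then $\log f_{\sigma^2}(y)$ is continuously differentiable in $(\sigma,y)$, its gradient is bounded by $\Pi(y)$, and its derivative in $\sigma$ vanishes at $\sigma=0$.*

*Proof.* [Theorem 1] We may assume that $p$ and $q$ are regular: if $t>0$, replace $(p,q,t)$ by $(p_{t/2},q_{t/2},t/2)$ and use Lemma 2(a).

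Take $0\le s<u$, with one of them equal to $t$, and let $\varepsilon=\sqrt{u-s}$ tend to zero. Let $X_0\sim p$ and the standard Gaussian vectors $V,W$ be independent. Then $X_s=X_0+\sqrt s\,V$ has density $p_s$, and $Y=X_s+\varepsilon W$ has density $p_u$. Define

$$L(\sigma,y)=\log\frac{p_{\sigma^2}(y)}{q_{\sigma^2}(y)},\qquad Z=L(\sqrt u,Y)-L(\sqrt s,X_s).$$

By Lemma 1, $|L|\le\Pi$, so both terms of $Z$ are integrable and

$$\mathbb{E}Z=D_{KL}(p_u\|q_u)-D_{KL}(p_s\|q_s). \tag{4}$$

First, we compute the second moment of $Z$. By the mean value theorem,

$$\frac Z\varepsilon=\nabla_yL(\xi)\cdot W+\frac{\varepsilon}{\sqrt u+\sqrt s}\,\partial_\sigma L(\xi)$$

for some $\xi$ on the segment from $(\sqrt s,X_s)$ to $(\sqrt u,Y)$. The fraction on the right is at most one, so Lemma 2(b) gives

$$|Z|\le\varepsilon\,\Pi(Y,W)\le\varepsilon\,\Pi(X_0,V,W). \tag{5}$$

As $\varepsilon\to0$, we have $\xi\to(\sqrt t,X_t)$. The term containing $\partial_\sigma L$ tends to zero: for $t>0$ its coefficient does, and for $t=0$ we have $\partial_\sigma L(0,\cdot)=0$. By dominated convergence and the independence of $W$ and $X_t$,

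$$\frac{\mathbb{E}Z^2}{\varepsilon^2}\longrightarrow\mathbb{E}\left(\nabla_yL(\sqrt t,X_t)\cdot W\right)^2=D_F(p_t\|q_t). \tag{6}$$

Next, we relate the two moments. The pair $(Y,W)$ has density $p_s(y-\varepsilon w)\gamma(w)$. By the definition of $Z$, multiplying this density by $e^Z$ gives

$$p_u(y)\,\frac{q_s(y-\varepsilon w)\gamma(w)}{q_u(y)}.$$

This is again a probability density: $y$ is drawn from $p_u$, and then $w$ from the posterior in Eq.(1) with $f=q_s$ and $\sigma=\varepsilon$. Therefore

$$\mathbb{E}e^Z=1,\qquad \mathbb{E}\left[e^Z\,\Pi(Y,W)\right]\le\mathbb{E}\,\Pi(Y)=O(1), \tag{7}$$

where the inequality is Lemma 1 applied to $q_s$. Taylor's theorem gives $|e^Z-1-Z-\frac12Z^2|\le|Z|^3(1+e^Z)$. Taking expectations and using Eqs.(5) and (7), we obtain

$$\mathbb{E}Z=-\tfrac12\,\mathbb{E}Z^2+O(\varepsilon^3).$$

Divide by $\varepsilon^2=u-s$ and apply Eqs.(4) and (6). The choice $s=t$ gives the right derivative in Eq.(3), and for $t>0$ the choice $u=t$ gives the left derivative. □

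We add three remarks on the theorem and its proof.

1. The densities in [Lyu09] are assumed smooth and fast decaying, with logarithms of at most polynomial growth. Fast decay gives boundedness and finite moments, which is already more than we need for $t>0$. The growth condition is applied in [Lyu09] to derivatives of the logarithms as well (see Eq.(5) there, and the boundary terms in its proof). We need it only for the first derivative, and only at $t=0$. It cannot be dropped altogether: an example in the Appendix shows that the identity at $t=0$ can fail if only the values of the logarithms are controlled.

2. The proof explains the form of Eq.(3). The factor $\frac12$ is the quadratic Taylor coefficient of the exponential. The squared difference of the scores appears because $Z$ is, to first order, that difference projected on the noise.

3. At $t=0$ we have $s=0$, and the argument uses only that $W$ has mean zero, identity covariance and $\mathbb{E}e^{2|W|}<\infty$. For regular densities, it therefore also shows that the derivative at zero is the same for every such noise distribution, a phenomenon described in [Guo09].

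### 3.1 Relation with Earlier Proofs

None of the second-order steps listed in Section 2.1 occurs in our proof, and the same limit handles $t=0$ and $t>0$. The analysis that remains is a first-order growth estimate, of a kind that is also needed to justify Eq.(2). A rigorous heat equation proof for $t>0$ is given in [KO25, Proposition 1.5]. It assumes that $D_{KL}(p\|q)<\infty$ and that $q$ has a finite fourth moment, so neither that result nor Theorem 1 contains the other.

The ingredients of our proof have precedents. The identity $\mathbb{E}e^Z=1$ is known in statistical physics as the integral fluctuation theorem for mismatch cost [KW21], a relative of Jarzynski's equality [Jar97]. That such an identity ties the mean to half of the variance is familiar there, and also in Le Cam's theory of likelihood ratios [vdV98]. Eq.(4) is a form of the chain rule for the KL divergence [CT06]. Adding a small increment of noise is the incremental channel method of [GSV05], and working on a probability space that does not depend on the noise level is advocated in [HS14].

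Two earlier arguments are closest to ours. Rioul [Rio11] derives de Bruijn's identity, which concerns the entropy of a single density, from the quadratic expansion of the KL divergence between translates of that density. Fontbona and Jourdain [FJ16], and later Karatzas, Schachermayer and Tschiderer [KST20], obtain the dissipation of the KL divergence from the fact that the likelihood ratio is a backward martingale, using time reversal of diffusions and Itô calculus. Our proof can be seen as a one-step version of their argument. Its contribution is to show that a single step, with Taylor's theorem and Lemma 1 in place of stochastic calculus, proves the whole theorem.

## 4 Conclusion

We have derived the link between score matching and maximum likelihood by expanding the normalization $\mathbb{E}e^Z=1$ to second order. The linear term is the change in the KL divergence, and the quadratic term gives the Fisher divergence. The normalization does not depend on the noise being Gaussian or additive. It may therefore also be useful for relating maximum likelihood to the generalized score matching objectives of [Lyu09].

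## Appendix

*Proof.* [Lemma 1] Clearly $f_{\sigma^2}\le C$, and Jensen's inequality gives $\log f_{\sigma^2}(y)\ge\mathbb{E}\log f(y-\sigma W)\ge-\Pi(y)$. Hence the weight $A=f(y-\sigma W)/f_{\sigma^2}(y)$, which has mean one, is at most $e^M$ with $M=\Pi(y)$. On the event $|W|>M$ we thus have $A\le e^{|W|}$, so

$$\langle|W|^k\rangle_{f,\sigma,y}=\mathbb{E}\left[A|W|^k\right]\le M^k+\mathbb{E}\left[|W|^ke^{|W|}\right]\le\Pi(y).\qquad\square$$

*Proof.* [Lemma 2] (a) The density $f_t$ is bounded, positive and smooth. Put $h=f_{t/2}$ and $\tau=\sqrt{t/2}$. If the ball $|x|\le R$ has positive mass under $f$, then $c\,e^{-(|y|+R)^2/t}\le h(y)\le C$ for some $c,C>0$, so Lemma 1 applies to $h$. Differentiating the Gaussian kernel in $f_t=h_{\tau^2}$ gives $\nabla\log f_t(y)=-\langle W\rangle_{h,\tau,y}/\tau$, which has polynomial growth.

(b) Since $|\nabla f|=f\,|\nabla\log f|\le\Pi$, dominated convergence shows that $\mathbb{E}f(y-\sigma W)$ is continuously differentiable in $(\sigma,y)$, and that

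$$\nabla_y\log f_{\sigma^2}(y)=\langle\nabla\log f(y-\sigma W)\rangle_{f,\sigma,y},\qquad \partial_\sigma\log f_{\sigma^2}(y)=-\langle W\cdot\nabla\log f(y-\sigma W)\rangle_{f,\sigma,y}.$$

Both are bounded by $\Pi(y)$ by Lemma 1. At $\sigma=0$ the second equals $-\mathbb{E}W\cdot\nabla\log f(y)=0$. □

**Example.** This example supports Remark 1 and plays no part in the proof of Theorem 1. We construct smooth densities that decay rapidly with all their derivatives, have logarithms of polynomial growth and finite Fisher divergence, and yet violate Eq.(3) at $t=0$.

Let $d=3$ and $p=\gamma$. For $n=10,20,30,\dots$, put $\rho_n=e^{-n^2}$, and let $G_n$ be the set of the $O(\rho_n^{-3})$ points of $\rho_n\mathbb{Z}^3$ within distance one of $(n,0,0)$. Fix a smooth function $0\le\phi\le1$ that equals one for $|x|\le1$ and zero for $|x|\ge2$. Define

$$q(x)\propto e^{-|x|^4+g(x)},\qquad g(x)=\sum_n\sum_{z\in G_n}n^{7/2}\,\phi\!\left(\frac{x-z}{\rho_n^4}\right).$$

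The bumps have disjoint supports, $0\le g\le(|x|+2)^{7/2}$, and each derivative of $g$ is bounded by $e^{O(1+|x|^2)}$. So $q$ decays rapidly with all its derivatives, and $|\log q|\le\Pi$. Also $\int|\nabla g|^2\le C\sum_nn^7\rho_n<\infty$, so $D_F(p\|q)$ is finite.

Take $t=\rho_n^2$ and an observation $y$ within distance $\frac12$ of $(n,0,0)$. Let $S_n$ be the union of the supports of the bumps centered in $G_n$, which has volume $O(\rho_n^9)$. We compare the posterior probabilities that the noiseless vector lies in $S_n$.

- Under $p$, we have $p_t(y)\ge c\,e^{-(n+1)^2/2}$, so this probability is $O(\rho_n^6e^{(n+1)^2/2})$ and tends to zero.
- Under $q$, the bump nearest to $y$ contributes at least $c\rho_n^9e^{-(n+2)^4+n^{7/2}}$ to $q_t(y)$. The complement of $S_n$ contributes at most $Ce^{-(n-2)^4}+C\,\mathbb{P}(|W|>1/\rho_n)$, which is negligible in comparison. So the probability tends to one.

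Both limits are uniform in $y$. By Pinsker's inequality, $D_{KL}(P\|Q)\ge2(P(S)-Q(S))^2$, the KL divergence between the two posteriors is at least one for large $n$. By the chain rule [CT06], $D_{KL}(p\|q)-D_{KL}(p_t\|q_t)$ is the average of this posterior divergence over $y\sim p_t$. Hence

$$\frac{D_{KL}(p\|q)-D_{KL}(p_t\|q_t)}{t}\ge c\,e^{2n^2-(n+1)^2/2}\longrightarrow\infty,$$

and Eq.(3) fails at $t=0$.
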